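# Dif-MAML Need Not Settle over Non-Symmetric Networks: Sharp Steady-State Bounds for Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Diffusion-based MAML (Dif-MAML) with a small constant step-size $\mu$ is known to visit an approximately stationary point of the aggregate meta-objective. We determine whether its gradient stays small afterwards. We assume exact gradients, a fixed primitive doubly-stochastic combination matrix, and iterates confined to a fixed ball of $\mathbb R^M$. For symmetric matrices, the limit superior of the squared gradient norm is $O(\mu^2)$. For every non-symmetric matrix, its worst-case order is exactly $\mu^2$ when $M=1$, $\mu$ when $M=2$, and $1$ when $M\ge3$. In the last case, a single instance with one convex task per agent defeats every small step-size, from a set of initial points whose volume is bounded below.

**Index Terms**—meta-learning, diffusion strategy, directed networks, steady state, lower bounds

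## I. INTRODUCTION AND RELATED WORK

Let agent $k\in\{1,\dots,K\}$ draw tasks $t$ from a distribution $\pi_k$, and let $J_k^{(t)}:\mathbb R^M\to\mathbb R$ be the risk of task $t$. Model-agnostic meta-learning (MAML) [2] scores a launch model by its risk after a gradient step of size $\alpha$. The local and aggregate meta-objectives are
$$
f_k(w)\triangleq \mathbb E_{t\sim\pi_k}J_k^{(t)}\big(w-\alpha\nabla J_k^{(t)}(w)\big),\qquad f\triangleq\frac1K\sum_{k=1}^K f_k. \tag{1}
$$
Kayaalp, Vlaski and Sayed [1] minimize $f$ by diffusion with a constant step-size $\mu$. Their combination matrix is doubly stochastic but need not be symmetric. They show that the agents cluster around their centroid $w_i$, and that $\nabla f(w_i)$ is small at *some* time $i$. Since a constant-step method is meant to run indefinitely, the natural strengthening is a bound on the steady-state error
$$
\mathcal E(\mu)\triangleq\limsup_{i\to\infty}\|\nabla f(w_i)\|^2. \tag{2}
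$$
Centralized MAML with exact gradients has $\mathcal E(\mu)=0$ for small $\mu$.

The non-convex analysis of diffusion in [3] also gives its guarantee at some time instant. Steady-state bounds are known under more structure. For strongly convex costs, diffusion has a fixed point with squared bias $O(\mu^2)$ [4]. For symmetric weights, decentralized gradient descent decreases a penalized objective [5], which controls its limit points without convexity [6], [7]. Neither argument covers (1) over a non-symmetric network, since convex tasks can have non-convex meta-objectives.

A second group of works treats general gradient errors. The bounds of [8] on the limiting gradient vanish as a power of the error, but they require more than $M$ derivatives. The assumptions of [1] give $f$ only a Lipschitz gradient. At low smoothness a function can be non-constant along an arc of critical points [9], and this leads to pathologies for perturbed gradient flows [10] and subgradient methods [11]. Our main example uses the self-similar idea of Whitney [9]. Here, however, the errors cannot be chosen by an adversary. They must be generated by the algorithm from fixed tasks.

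**Contributions.** We find the worst-case order of (2) for exact gradients and bounded iterates (Table I). To our knowledge, the entries for non-symmetric networks with $M\ge2$ are new. The main result is that, for $M\ge3$, the stationarity guarantees of [1] have no steady-state version that vanishes with $\mu$. This holds on *every* non-symmetric network, even with convex, noiseless tasks.

| Combination matrix | $M=1$ | $M=2$ | $M\ge3$ |
|---|---|---|---|
| Symmetric, other than exact averaging | $\mu^2$ | $\mu^2$ | $\mu^2$ |
| Non-symmetric | $\mu^2$ | $\mu$ | $1$ |

*TABLE I. Worst-case order of $\mathcal E(\mu)$ as $\mu\to0$, for a fixed network, exact gradients and iterates in the unit ball.*

## II. DIF-MAML WITH EXACT GRADIENTS

Given a combination matrix $A=[a_{\ell k}]$ and a common initial point $w_0$, the agents run
$$
w_{k,i+1}=\sum_{\ell=1}^K a_{\ell k}\big(w_{\ell,i}-\mu\nabla f_\ell(w_{\ell,i})\big). \tag{3}
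$$
If each agent has one task with a deterministic loss, then (3) is exactly Algorithm 1 of [1], for any batch sizes. The adjusted objective of [1] then equals $f$.

We collect the $K$ models in a stack $x_i$ and write $g(x)\triangleq(\nabla f_k(x_k))_k$. Stacks carry the inner product $\langle x,x'\rangle=\frac1K\sum_kx_k^{\mathsf T}x_k'$, and $K\times K$ matrices act on the agent index. Put
$$
P\triangleq A^{\mathsf T}-\tfrac1K\mathbb 1\mathbb 1^{\mathsf T}.
$$
Splitting $x_i=\mathbb 1w_i+d_i$ into centroid and disagreement turns (3) into
$$
w_{i+1}=w_i-\frac\mu K\sum_k g_k(x_i),\qquad d_{i+1}=P\big(d_i-\mu g(x_i)\big). \tag{4}
$$

## III. PERFORMANCE RESULTS

The examples are built in Section IV. All other proofs are in the appendices.

### A. Assumptions

The following are the conditions of [1] when there is no gradient noise.

**Assumption 1 (Regular tasks).** Each task risk has a gradient that is $L$-Lipschitz and bounded by $B$, and a $\rho$-Lipschitz Hessian. The function $f$ is bounded below.

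As in [1], each $\nabla f_k$ is then bounded by $\widehat B=(1+\alpha L)B$ and is Lipschitz with constant $\widehat L=L(1+\alpha L)^2+\alpha\rho B$.

**Assumption 2 (Network).** $A$ is primitive and doubly stochastic.

Hence $\|P^t\|\le C\beta^t$ for some $\beta\in(0,1)$, and we may define
$$
G\triangleq\sum_{t\ge1}P^t=(I-P)^{-1}-I,\qquad G_a\triangleq\tfrac12(G-G^{\mathsf T}).
$$
We have $G\mathbb 1=G^{\mathsf T}\mathbb 1=0$, and $G_a=0$ exactly when $A$ is symmetric.

Constants $c,C>0$ never depend on $\mu$. We write $C^{s,1}$ for the functions whose derivatives of orders $1,\dots,s$ are bounded and Lipschitz.

### B. Dynamics of the Centroid

For small $\mu$, let $d^\star(w)$ solve $d=-\mu Gg(\mathbb 1w+d)$. Define
$$
g^\star(w)\triangleq g(\mathbb 1w+d^\star(w)),\qquad F\triangleq\frac1K\sum_kg_k^\star,\qquad F_i\triangleq F(w_i).
$$

**Lemma 1 (Effective field).** Under Assumptions 1–2 and for small $\mu$, the maps $g^\star$ and $F$ are well defined and $2\widehat L$-Lipschitz, and $\|F-\nabla f\|\le C\mu$. There is a Lipschitz function $U$ with $|U-f|\le C\mu$ such that, along every segment,
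$$
F^{\mathsf T}\mathrm dw=\mathrm dU+\mu\langle g^\star,G_a\,\mathrm dg^\star\rangle. \tag{5}
$$
Moreover, either $F_i\to0$, or for all large $i$,
$$
\|w_{i+1}-w_i+\mu F_i\|\le C\mu^2\|F_i\|,\qquad \|x_{i+1}-x_i\|\le C\mu\|F_i\|. \tag{6}
$$

The last term of (5) allows a non-symmetric network to push the centroid uphill. To describe this push, fix smooth functions $V,h_1,\dots,h_K\in C^{2,1}$ with $\sum_kh_k=0$, and set
$$
\Psi\triangleq\frac1K\sum_{k,\ell}G_{k\ell}\,\nabla^2h_k\,\nabla h_\ell,\qquad X_\lambda\triangleq-\nabla V+\lambda\Psi. \tag{7}
$$
A vector field *carries* a compact set $E$ into an open set $O$ *within* an open set $\Omega$ if every trajectory from $E$ is in $O$ at some positive time and stays in $\Omega$ up to that time.

**Lemma 2 (Network drift).** Let Assumption 2 hold, and let $X_{\lambda_0}$ carry $E$ into $O$ within $\Omega$. There is $\eta>0$ such that the following holds for every $D$ and all $\nu\le\nu_0(D)$. Run (4) with step-size $\nu$ on functions that equal $\kappa V+\sigma h_k+\text{const}$ on $\Omega$, where
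$$
\nu/2\le\kappa\le1,\qquad\sigma\in\{0,1\},\qquad|\sigma\nu/\kappa-\lambda_0|\le\eta.
$$
If $w_0\in E$ and $\|d_0\|\le D\nu$, then $w_i\in O$ and $\|d_i\|\le C_0\nu$ for some $i>0$, and all agents stay in $\Omega$ until then. The constant $C_0$ depends only on $A$, $V$ and the $h_k$.

The next lemma converts examples for (3) into meta-learning problems.

**Lemma 3 (Realization by convex tasks).** Fix $\alpha>0$, $\varepsilon\in(0,1)$, $\tau\in(0,1]$ and a unit vector $e$. Let $u\in C^{s,1}$, $s\ge2$, be supported in the unit ball. There are a constant $b_0$ and convex risks $J^\pm\in C^{s,1}$, bounded below and with $\alpha L\le(1+\varepsilon)\tau$, such that on the unit ball
$$
J^\pm\big(w-\alpha\nabla J^\pm(w)\big)=\partial_eu(w)\pm b_0(1-\tau)e^{\mathsf T}w+\text{const}. \tag{8}
$$
Their constants $B,\rho$ depend on $u$ only through a bound on its $C^{2,1}$ norm.

The linear term in (8) vanishes when $\tau=1$. For smaller $\tau$, it cancels when $J^+$ and $J^-$ are equally likely.

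### C. Steady State of Dif-MAML

**Theorem 1 (Upper bounds).** Under Assumptions 1–2, there are $\mu_0$ and $C$, depending only on $A,\widehat L,\widehat B$, such that (3) satisfies the following for $\mu\le\mu_0$.

(a) We have $\mathcal E(\mu)\le C\mu^2$ if $A$ is symmetric, or if every $f_k$ is convex, or if $M=1$ and the centroid is bounded.

(b) We have $\mathcal E(\mu)\le C(R^2\mu+\mu^2)$ if $M=2$ and the centroid stays in a disc of radius $R$.

The symmetric and convex cases parallel [4]–[6]. Part (b) uses the topology of the plane, and it has no analogue in higher dimensions.

**Theorem 2 (Failure to settle).** Let $A$ be any non-symmetric matrix satisfying Assumption 2. Fix $\alpha>0$, $\varepsilon\in(0,1)$, an integer $s\ge2$, and $M\ge2s-1$. There exist

- one convex task in $C^{s,1}$ per agent, satisfying Assumption 1 with $\alpha L\le1+\varepsilon$,
- finitely many balls inside the unit ball, and constants $c,\mu_0>0$,

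with the following property. For every $\mu\le\mu_0$, there is one of these balls such that, from every $w_0$ in it, the iterates of (3) stay in the unit ball and
$$
\mathcal E(\mu)\ge c.
$$
With two equally likely convex tasks per agent, the same holds for (3) with $\alpha L\le\varepsilon$.

The case $s=2$ covers every $M\ge3$. If $w_0$ is uniform on the unit ball, the probability of failure is bounded below as $\mu\to0$. Larger $s$ shows that no fixed number of derivatives prevents failure in all dimensions.

Both the asymmetry and the adaptation step are needed. By Theorem 1(a), the same tasks give an error of $O(\mu^2)$ if $A$ is replaced by $(A+A^{\mathsf T})/2$, or if the agents use joint training ($\alpha=0$).

Theorem 2 is consistent with [1]. Since $\|d_i\|\le C\mu$, the descent lemma gives
$$f(w_{i+1})\le f(w_i)-\tfrac\mu2\|\nabla f(w_i)\|^2+C\mu^3.$$
The large gradients therefore recur forever but occupy only a fraction $O(\mu^2)$ of the iterations.

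**Theorem 3 (Matching lower bounds).** Let Assumption 2 hold and fix $\alpha>0$. For each small $\mu$, there are instances with one convex task per agent, constants $L,\rho,B$ independent of $\mu$, and iterates in the unit ball, for which (3) satisfies:

(a) $\mathcal E(\mu)\ge c\mu$, if $M=2$ and $A$ is non-symmetric;

(b) $\mathcal E(\mu)\ge c\mu^2$, if $M\ge1$ and $A\ne\frac1K\mathbb 1\mathbb 1^{\mathsf T}$.

Together with the trivial bound $\mathcal E\le\widehat B^2$, the three theorems give the following.

**Corollary 1 (Exact order).** Fix $\alpha>0$, $M$, a matrix $A$ satisfying Assumption 2, and sufficiently large $L,\rho,B$. Over all runs of (3) that satisfy Assumption 1 and stay in the unit ball, the supremum of $\mathcal E(\mu)$ has the order shown in Table I.

## IV. EXAMPLES

Except in the proof of Theorem 3(b), $A$ is non-symmetric in this section.

The idea for $s=2$ is as follows. Inside a cube of side $\delta$, the network can raise $f$ by about $\mu\delta^2$. In three dimensions, a descending path can visit far more than $\delta^{-2}$ such cubes. At a fine enough scale the small gains add up to a constant, which the centroid then loses on a steep slope before starting again.

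### A. Building Blocks

**Ramps.** Choose $p,q\perp\mathbb 1$ in $\mathbb R^K$ with $p^{\mathsf T}G_aq>0$. For a smooth $\zeta\ne0$ with compact support in a given open interval, put
$$
H_k\triangleq p_k\zeta+q_k\zeta',\qquad r\triangleq\tfrac1K(H'')^{\mathsf T}GH'.
$$
Then $\sum_kH_k=0$, and integration by parts gives
$$
\int r=\frac2K\,p^{\mathsf T}G_aq\int(\zeta'')^2>0. \tag{9}
$$
Scaling $\zeta$ gives $\int r$ any positive value. On an open set where $h_k(y)=H_k(y_1)$, we have $\Psi=r(y_1)e_1$.

**Pipes.** Let a smooth $V$ be prescribed near a closed set $Z$. Take finitely many disjoint smooth embedded arcs that meet $Z$ only at their endpoints. Suppose that each arc follows $-\nabla V\ne0$ near its ends, and that $V$ is larger at its start than at its end. Then $V$ extends smoothly from a neighborhood of $Z$ to $\mathbb R^M$ so that each arc is a trajectory of $-\nabla V$.

To see this, choose a function on the arc that has negative derivative and equals $V$ near the ends. Extend it to a tube by nearest-point projection. At points of the arc near its ends, this extension and $V$ have the same value and gradient. Gluing by a partition of unity preserves both.

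**Funnels.** Write $y=(y_1,y_\perp)$. Suppose $V=-y_1+\text{const}$ on a finite cylinder $\|y_\perp\|\le1/4$. Add $\Gamma\chi(y_1)\|y_\perp\|^2$, cut off smoothly in $1/4<\|y_\perp\|<1/3$. Here $\chi\ge0$ is a smooth bump that attains the value $1$ and vanishes near both ends of the cylinder.

Consider a trajectory of $-\nabla V$ that starts in the cylinder to the left of the bump. Its value of $\|y_\perp\|$ never increases. The cylinder contains no critical point and cannot be left through its left end, so the trajectory reaches the right end. Since $V$ decreases, $\Gamma\|y_\perp\|^2$ is at most the cylinder's length when $\chi(y_1)=1$. The trajectory thus exits within $O(\Gamma^{-1/2})$ of the axis.

### B. Three or More Dimensions

Let $M\ge2s-1$ and $Q=[-1,1]^M$. Fix a smooth function $V_0$ of $y_1$ alone such that
$$
V_0=-y_1-2\ \ \text{for } y_1\le-\tfrac14,\qquad V_0=-y_1+5\ \ \text{for } y_1\ge\tfrac14.
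$$
Thus $V_0(3e_1)=V_0(-3e_1)+1$. Let $E$ be the closed ball of radius $1/8$ about $-2e_1$.

**Lemma 4 (Cell).** For every $\delta_0>0$ there exist

- an integer $m\ge2$ and maps $S_n(y)=c_n+y/m$, $1\le n\le N$, with the cubes $S_n(3Q)$ disjoint and inside $\frac12Q$;
- an open ball $O$ about $2e_1$ of radius at most $\delta_0$;
- functions $\Phi,\Upsilon_k\in C_c^\infty(\operatorname{int}Q)$, with $\sum_k\Upsilon_k=0$ and each $\Upsilon_k$ supported away from the cubes $S_n(3Q)$,

with the following properties. Put
$$\theta=m^{3/2-2s},\quad V=V_0+\partial_M\Phi,\quad h_k=\partial_M\Upsilon_k,\quad \Omega=\operatorname{int}(3Q)\setminus\textstyle\bigcup_nS_nQ.$$

(i) On $3Q$, we have $V\circ S_n=\theta V_0+\text{const}$.

(ii) Within $\Omega$, the field $X_1$ carries $E$ into $O$.

(iii) Within $\Omega$, the field $X_0$ carries $E$ into $\operatorname{int}S_1E$, carries $S_n\overline O$ into $\operatorname{int}S_{n+1}E$ for $n<N$, and carries $S_N\overline O$ into $O$.

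In words, a drift of the right strength crosses the cell directly, while a weak drift sends the centroid through all the subcells in turn.

*Proof.* Prescribe $V=V_0$ near the closure of the complement of $\frac12Q$.

*The ramp.* Let $a=1/20$, and take a ramp on $(0,a)$ with $\int r=7$. Near the box $Z_0=[0,a]\times[-3a,3a]^{M-1}$, prescribe
$$
V(y)=-2+\int_0^{y_1}(r-1)-y_2.
$$
Let $\Upsilon_k=H_k(y_1)\,y_M\,\xi(y_\perp)$, where the cutoff $\xi$ equals $1$ near $[-a,a]^{M-1}$ and is supported in $(-2a,2a)^{M-1}$.

Along the segment from $0$ to $a(e_1+e_2)$ we have $X_1=e_1+e_2$. At its end, $V=4.9$.

In contrast, $X_0=(1-r)e_1+e_2$ on $Z_0$. Its trajectory from $0$ cannot pass the first point where $r(y_1)=1$, and such a point exists since $\int r>a$. It therefore leaves $Z_0$ through the face $y_2=3a$, at a point $z$ that does not depend on $m$.

*The subcells.* Place $N\ge cm^M$ disjoint cubes $S_n(3Q)$ in the interior of $\frac12Q\setminus Z_0$. Prescribe $V$ near them by the formula in (i), with constants chosen so that
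$$
V(S_n(-3e_1))=V(z)-1+(n-1)\theta/2.
$$
The value at $S_n(3e_1)$ is larger by $\theta$. Since $N\theta\ge cm^{1/2}$, we can fix $m$ so large that $V(S_N(3e_1))>4.5$.

*The pipes.* Join the following pairs of points:
$$
-\tfrac12e_1\to0,\qquad a(e_1+e_2)\to\tfrac12e_1+\tfrac18e_2,\qquad z\to S_1(-3e_1),
$$
$$
S_n(3e_1)\to S_{n+1}(-3e_1)\ \ (n<N),\qquad S_N(3e_1)\to\tfrac12e_1-\tfrac18e_2.
$$
Each pair goes downhill, because $V_0=-1.5$ on $y_1=-\frac12$ and $V_0=4.5$ on $y_1=\frac12$. At each endpoint, $-\nabla V$ crosses the relevant face transversally and in the required direction.

The interior of $\frac12Q$ with the boxes removed is connected. Since $M\ge3$, general position gives disjoint embedded arcs in it. Extend $V$ so that these arcs are pipes. The field $\Psi$ vanishes on them.

*The tolerances.* The $X_0$-trajectory from $S_n(2e_1)$ reaches $S_{n+1}(-2e_1)$ for $n<N$. For $n=N$, it reaches the face $y_1=\frac12$ at distance $1/8$ from the axis. By continuous dependence, we can fix the radius of $O$ so small that each $S_n\overline O$, $n<N$, is carried into $\operatorname{int}S_{n+1}E$, and $S_N\overline O$ reaches that face with $\|y_\perp\|<1/4$.

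Now add two funnels, with bumps supported in $(-1,-\frac12)$ and $(\frac12,1)$. They do not change $V$ on $\frac12Q$. For large $\Gamma$, the first brings all of $E$ so close to $-\frac12e_1$ that both routes through $Z_0$ are followed as closely as needed. The second delivers every arriving trajectory into $O$. This proves (ii) and (iii).

*The primitive.* So far $\varphi=V-V_0$ lies in $C_c^\infty(\operatorname{int}Q)$, and all routes and subcells lie in $|y_M|<\frac12$. Subtract $\chi(y_M)\int\varphi\,\mathrm dy_M$ from $V$, where $\chi\in C_c^\infty(\frac12,1)$ has integral one. This preserves (i)–(iii) and makes $V-V_0=\partial_M\Phi$ with $\Phi\in C_c^\infty(\operatorname{int}Q)$. ∎

**Proof of Theorem 2.**

*Step 1: the functions.* Let $V_*$ be smooth and compactly supported, equal to $V_0$ near $3Q$, with a pipe outside $3Q$ from $3e_1$ down to $-3e_1$. A correction far from the origin, as at the end of Lemma 4, gives $V_*=\partial_Mu_*$ with $u_*\in C_c^\infty$.

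Choose $\delta_0$ so that $-\nabla V_*$ carries the closed $\delta_0$-ball about $2e_1$ into $\operatorname{int}E$, within a bounded open set disjoint from $Q$. Call this the return passage, and apply Lemma 4 with this $\delta_0$.

Lemma 2 provides common constants $\eta<1$ and $C_0$ for the return passage and the finitely many passages in (ii) and (iii). Choose an integer $\Delta$ with $2m^{-\Delta/2}\le\eta$. Let $\sigma_j=1$ if $j$ is a positive multiple of $\Delta$, and $\sigma_j=0$ otherwise.

For a word $\omega=(n_1,\dots,n_j)$, write $S_\omega=S_{n_1}\circ\dots\circ S_{n_j}$. Define
$$
u_k=u_*+\sum_{j\ge0}\ \sum_{|\omega|=j}m^{-j}\big(\theta^j\Phi+\sigma_jm^{-sj}\Upsilon_k\big)\circ S_\omega^{-1},\qquad f_k=\partial_Mu_k. \tag{10}
$$
Words of equal length give disjoint supports, and the series converges in $C^s$. Consider the derivatives of order $s+1$. For the $\Phi$-terms of level $j$ they are $O(\kappa_j)$, where
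$$\kappa_j\triangleq(\theta m^s)^j=m^{j(3/2-s)}$$
is summable. For the $\Upsilon_k$-terms they are $O(1)$, and these terms have disjoint supports across all levels. Hence $u_k\in C^{s,1}$, with compact support.

*Step 2: rescaling.* Let $|\omega|=j$. By (i) and induction, $V_*$ and the terms of $f_k$ of level below $j$ add up to $\theta^jV_0\circ S_\omega^{-1}+\text{const}$ on $S_\omega(3Q)$. Terms of level above $j$ vanish on $S_\omega\Omega$. Therefore
$$
m^{sj}f_k\circ S_\omega=\kappa_jV+\sigma_jh_k+\text{const}\quad\text{on }\Omega. \tag{11}
$$
In the coordinates $y=S_\omega^{-1}w$, recursion (4) becomes the same recursion for the functions (11). Its step-size $\nu_j$ satisfies
$$
\nu_j=\mu m^{j(2-s)}\le\mu,\qquad \nu_j/\kappa_j=\mu m^{j/2}.
$$
Suppose for now that $\mu$ is small and that
$$
|\mu m^{j^\star/2}-1|\le\eta\quad\text{for some positive multiple } j^\star\text{ of }\Delta. \tag{12}
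$$
Then $\nu_j\le2\kappa_j$ for all $j\le j^\star$. Lemma 2 applies at level $j^\star$ with $\lambda_0=1$. It applies at each level $j<j^\star$ with $\lambda_0=0$, since $\sigma_j\nu_j/\kappa_j\le2m^{-\Delta/2}\le\eta$. We use it with $D=C_0m^{s-1}$. The required smallness of $\mu$ does not depend on the level.

*Step 3: recurrence.* Say that the recursion *enters* a cell $\omega$ of level $j$ when
$$w_i\in S_\omega E,\qquad\|d_i\|\le D\mu m^{j(1-s)},$$
and that it *leaves* this cell when
$$w_i\in S_\omega O,\qquad\|d_i\|\le C_0\mu m^{j(1-s)}.$$
These are the initial and final bounds of Lemma 2 in the original coordinates.

We claim that every cell of level $j\le j^\star$ that is entered is later left. For $j=j^\star$, this follows from (ii). For $j<j^\star$, we argue by downward induction. By (iii), the recursion enters the first subcell; our choice of $D$ turns the final bound at level $j$ into the entry bound at level $j+1$. It leaves that subcell by the induction hypothesis, and its disagreement then meets the initial bound at level $j$. Property (iii) takes it to the next subcell, and finally from the last subcell into $S_\omega O$. This proves the claim.

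Start from any $w_0\in E$ with $d_0=0$. The recursion enters the cell of level $0$, leaves it, and enters it again by the return passage. It thus visits $E$ infinitely often. On $E$ we have $\nabla f=-e_1$.

*Step 4: all step-sizes.* For small $\mu$, some positive multiple $j^\star$ of $\Delta$ has $\mu m^{j^\star/2}\in[1,m^{\Delta/2})$. Hence there is a finite set of factors $\gamma\in[m^{-\Delta/2},1]$ such that, for every small $\mu$, one of the products $\gamma\mu$ satisfies (12).

Running (3) on $\gamma f_k$ with step-size $\mu$ is the same as running it on $f_k$ with step-size $\gamma\mu$. Replace $u_k$ by a sum of widely separated translates of the functions $\gamma u_k$. For every small $\mu$, Step 3 then applies to one of finitely many translates of $E$.

Finally, the substitution $u_k\mapsto R^{-3}u_k(R\,\cdot)$ rescales trajectories without changing $\mu$. A fixed large $R$ places all supports and all these trajectories in the unit ball. Apply Lemma 3 with $e=e_M$, using $J^+$ with $\tau=1$, or both $J^\pm$ with $\tau=\varepsilon/2$. ∎

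### C. The Plane and the Line

**Proof of Theorem 3(a).** Take a ramp on $(0,1)$ with $\int r=8$. Let $\psi$ be smooth and non-increasing, equal to $0$ on $(-\infty,-\frac12]$ and to $-1$ on $[\frac12,\infty)$, with $\psi'\le-1$ on $[-\frac14,\frac14]$. Write $\psi_\delta(t)=\psi((t-4)/\delta)$. Near $[0,6]\times[-\frac12,\frac12]$, prescribe
$$
V(y)=\int_0^{y_1}(r-1)+\psi_1(y_1).
$$
Since $V(6,0)=1>0=V(0,0)$, we can add a pipe from $(6,0)$ to $(0,0)$ and give $V$ compact support. Add a funnel with its bump in $(5.5,6)$.

Let $\xi$ be a cutoff supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. Put $h_k=H_k(y_1)\xi(y_2)$ and
$$
f_k=\mu V+h_k+\mu\,\xi(y_2)\,(\psi_{\sqrt\mu}-\psi_1)(y_1).
$$
The gradients are bounded uniformly in $\mu$, so $\|d_i\|\le D\mu$ for all $i$ and a fixed $D$.

Let $E$ be the closed disc of radius $1/8$ about $(5,0)$, and let $O$ be the open disc of radius $1/16$ about $(3,0)$. For a strong enough funnel, $X_1$ carries $E$ into $O$ within a bounded open set that avoids $[3.5,4.5]\times[-\frac12,\frac12]$. By Lemma 2 with $\nu=\kappa=\mu$ and $\sigma=1$, the centroid moves from $E$ to $O$.

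On $[2,5.5]\times[-\frac14,\frac14]$, all $f_k$ equal one function of $y_1$, with slope in $[-C\sqrt\mu,-\mu]$. From $O$, the centroid therefore keeps its second coordinate and advances by between $\mu^2$ and $C\mu^{3/2}$ per step until it re-enters $E$. On the way, some iterate has $|y_1-4|\le\sqrt\mu/4$, where $\|\nabla f\|\ge\sqrt\mu$. This repeats forever.

Let $u_k$ be $\int_0^{y_1}f_k(t,y_2)\,\mathrm dt$ times a fixed cutoff equal to $1$ near the region visited. Its derivatives up to order three are bounded uniformly in $\mu$, because $\mu\psi_{\sqrt\mu}''=O(1)$. Rescale into the unit disc and apply Lemma 3 with $e=e_1$ and $\tau=1$. ∎

**Proof of Theorem 3(b).** This is the usual bias of diffusion [4]. Since $G\ne0$, there are $p,q\perp\mathbb 1$ with $p^{\mathsf T}Gq\ne0$ and $|p_k|\le\frac12$. Let $f_k(y)=\frac12(1+p_k)y_1^2+q_ky_1$ and $w_0=0$. Only the first coordinate moves, and (3) is a contraction in that coordinate. By (4), its fixed point has
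$$d=-\mu Gq+O(\mu^2),\qquad w=-\tfrac1Kp^{\mathsf T}d=\tfrac\mu Kp^{\mathsf T}Gq+O(\mu^2).$$
The iterates remain $O(\mu)$, and $f=y_1^2/2$ gives $\mathcal E\ge c\mu^2$. Apply Lemma 3 with $\tau=1$ to cut-off primitives of the $f_k$. ∎

## V. CONCLUSION AND FUTURE WORK

With exact gradients and $M\ge3$, the steady-state error of Dif-MAML vanishes with the step-size on every regular instance if and only if the combination matrix is symmetric. For bounded iterates in the plane, asymmetry changes the worst-case order from $\mu^2$ to $\mu$. The examples are worst-case constructions, and we make no claim about generic tasks. The sharp steady-state order under persistent gradient noise is not determined here.

## APPENDIX A: PROOF OF LEMMA 1

If $\mu\widehat L\|G\|\le\frac12$, the equation for $d^\star$ is a contraction. From $d^\star=-\mu Gg^\star$ we get
$$\|g^\star(w)-g^\star(w')\|\le\widehat L\|w-w'\|+\tfrac12\|g^\star(w)-g^\star(w')\|.$$
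This gives the Lipschitz bounds. Also $\|d^\star\|\le C\mu$, so $\|F-\nabla f\|\le C\mu$. Define
$$
U(w)=\frac1K\sum_kf_k\big(w+d_k^\star(w)\big)+\frac\mu2\langle g^\star,Gg^\star\rangle.
$$
Then $|U-f|\le C\mu$. Almost everywhere along a segment,
$$
\mathrm dU=F^{\mathsf T}\mathrm dw-\mu\langle g^\star,G\,\mathrm dg^\star\rangle+\frac\mu2\langle g^\star,(G+G^{\mathsf T})\,\mathrm dg^\star\rangle,
$$
which is (5).

Let $\tilde d_i=d_i-d^\star(w_i)$. Since $d^\star=P(d^\star-\mu g^\star)$, recursion (4) gives
$$
\|w_{i+1}-w_i+\mu F_i\|\le\mu\widehat L\|\tilde d_i\|, \tag{13}
$$
$$
\tilde d_{i+1}=P\big(\tilde d_i-\mu(g(x_i)-g^\star(w_i))\big)+d^\star(w_i)-d^\star(w_{i+1}).
$$
In the equivalent norm $\|x\|_*=\sup_{t\ge0}\beta^{-t}\|P^tx\|$, the matrix $P$ contracts by $\beta$. The map $d^\star$ is $C\mu$-Lipschitz. Hence
$$
\|\tilde d_{i+1}\|_*\le(\beta+C\mu)\|\tilde d_i\|_*+C\mu^2\|F_i\|. \tag{14}
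$$

If $\|\tilde d_i\|_*>\mu\|F_i\|$ for all $i$, then (14) gives $\tilde d_i\to0$, and so $F_i\to0$.

Otherwise, $\|\tilde d_i\|_*\le\mu\|F_i\|$ for some $i$. Then (13) gives $\|F_{i+1}-F_i\|\le C\mu\|F_i\|$, and for small $\mu$, (14) gives
$$\|\tilde d_{i+1}\|_*\le(\beta+C\mu)\mu\|F_i\|\le\mu\|F_{i+1}\|.$$
The inequality thus persists. Both parts of (6) follow from it, (13), and $x_i=\mathbb 1w_i+d^\star(w_i)+\tilde d_i$. ∎

## APPENDIX B: PROOF OF LEMMA 2

First run the recursion on the globally defined functions $\kappa V+\sigma h_k$. By (4),
$$
d_i=P^id_0-\nu\sum_{t=1}^iP^tg(x_{i-t}).
$$
Hence $\|d_i\|\le CD\beta^i\nu+C_0\nu/2$, with $C_0$ independent of $D$. In what follows, $O(\cdot)$ may depend on $D$.

We have $\|x_{i-t}-\mathbb 1w_i\|=O(\nu(1+t))$ and $P\mathbb 1=0$. Therefore
$$
d_i=-\nu\sigma G\,(\nabla h_k(w_i))_k+O(\nu^2+\nu\beta^i).
$$
Expand each gradient about $w_i$, and use $\sum_kd_{k,i}=0$, $\sum_kh_k=0$ and $\nu\le2\kappa$. With $\lambda=\sigma\nu/\kappa$, this yields
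$$
w_{i+1}=w_i+\nu\kappa\big[X_\lambda(w_i)+O(\nu+\beta^i)\big].
$$
This is a perturbed Euler scheme with time step $\nu\kappa$. Let $y(t)$ be the $X_{\lambda_0}$-trajectory from $w_0$. By Gronwall's inequality,
$$
\|w_i-y(i\nu\kappa)\|\le C_T\,\eta+C_{T,D}\,\nu\qquad\text{for } i\nu\kappa\le T.
$$

By compactness of $E$, the arrival times in $O$ can be chosen in a fixed interval $[1/T,T]$, with the arrival points a fixed distance inside $O$ and the trajectories a fixed distance inside $\Omega$. Choose $\eta$, and then $\nu_0$, small relative to these distances. The centroid then reaches $O$ while all agents stay in $\Omega$, so values outside $\Omega$ play no role. The arrival index is at least $1/(T\nu)-1$. For small $\nu$, this makes $CD\beta^i\le C_0/2$. ∎

## APPENDIX C: PROOF OF LEMMA 3

Choose an orthonormal basis $v_1,\dots,v_M$ with $\sum_jv_j=\sqrt M\,e$. For large $b$, choose a smooth $\Lambda:\mathbb R\to\mathbb R$ such that

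- $\Lambda''$ has compact support, and $0\le\Lambda''\le\tau/\alpha$;
- $\Lambda''=\tau/\alpha$ on $[-1,1]$, and $\Lambda'(0)=b$;
- $\Lambda''=0$ on $I_b=[-\alpha b-2,-2]$, and $\Lambda'<0$ far to the left.

Then $\Lambda$ is bounded below, and its slope on $I_b$ is some $b'\ge b-2\tau/\alpha$. Put $b_0=b'\sqrt M$ and
$$
J^+(w)=\sum_j\Lambda(v_j^{\mathsf T}w)-\frac{u(w)}{\alpha b_0}.
$$
On the unit ball, the Hessian of the first term is $(\tau/\alpha)I$. For large $b$, it follows that $0\preceq\alpha\nabla^2J^+\preceq(1+\varepsilon)\tau I$ everywhere.

For $\|w\|\le1$ and large $b$, the adapted model $w^+=w-\alpha\nabla J^+(w)$ satisfies
$$
v_j^{\mathsf T}w^+=(1-\tau)v_j^{\mathsf T}w-\alpha b+v_j^{\mathsf T}\nabla u(w)/b_0\ \in I_b.
$$
Hence $u(w^+)=0$ and $J^+(w^+)=b'\sum_jv_j^{\mathsf T}w^++\text{const}$, which is (8). The same construction for $(-e,-u)$ gives $J^-$. The required size of $b$ depends on $u$ only through bounds on $\nabla u$ and $\nabla^2u$. ∎

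## APPENDIX D: PROOF OF THEOREM 1

Since $\|F-\nabla f\|\le C\mu$, it suffices to bound $\epsilon\triangleq\limsup_i\|F_i\|$. Assume $\epsilon>0$. After discarding finitely many iterates, (6) holds. Join consecutive centroids by segments. For small $\mu$, this polygon satisfies
$$
F^{\mathsf T}\mathrm dw\le-\tfrac12\|F\|\,\|\mathrm dw\| \tag{15}
$$
at every point. The integral of $F^{\mathsf T}\mathrm dw$ over edge $i$ is at most $-c\mu\|F_i\|^2$.

*Part (a).* If $A$ is symmetric, then $F^{\mathsf T}\mathrm dw=\mathrm dU$ and $U$ is bounded below. If $M=1$, a primitive of $F$ is bounded along a bounded trajectory. In both cases $\sum_i\|F_i\|^2<\infty$, which contradicts $\epsilon>0$.

If every $f_k$ is convex and $\mu\le2/\widehat L$, the map $x\mapsto A^{\mathsf T}(x-\mu g(x))$ is non-expansive. Thus $\|x_{i+1}-x_i\|$ is non-increasing. By (6), it lies between $\mu\|F_i\|/2$ and $C\mu\|F_i\|$, so $\epsilon\le C\liminf_i\|F_i\|$. The descent lemma gives
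$$
f(w_{i+1})\le f(w_i)-\tfrac\mu2\|F_i\|^2+C\mu^2\|F_i\|.
$$
Since $f$ is bounded below, $\liminf_i\|F_i\|\le C\mu$.

*Part (b).* Let $\mathcal C$ be a simple closed polygon in the disc of radius $R$. By (5) and Green's formula, which extends to Lipschitz $g^\star$ by mollification,
$$
\Big|\oint_{\mathcal C}F^{\mathsf T}\mathrm dw\Big|=2\mu\Big|\int_{\operatorname{int}\mathcal C}\langle\partial_1g^\star,G_a\partial_2g^\star\rangle\Big|\le8\pi\widehat L^2\|G_a\|R^2\mu. \tag{16}
$$

Choose an accumulation point $z$ of the centroids with $\|F(z)\|=\epsilon$. Let $W$ be the closed disc about $z$ of radius $r_0=\epsilon/(200\widehat L)$. On $W$ we have $\|F-F(z)\|\le\epsilon/100$. By (15), the linear function $w\mapsto F(z)^{\mathsf T}w$ decreases by at least $0.48\epsilon$ per unit length along the trajectory inside $W$. Steps from points of $W$ have length at least $c\mu\epsilon$, so the trajectory leaves $W$ after each visit.

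Fix $\delta<r_0/8$. Take two iterates within distance $\delta$ of $z$ between which the trajectory leaves $W$. Close this part of the polygon by a segment of length at most $2\delta$. After subdivision at all crossings and endpoints, it is a closed walk in a finite plane graph. It therefore splits into directed cycles without repeated vertices. One of these cycles, $\mathcal C$, contains a point at distance $r_0/2$ from $z$.

The cycle $\mathcal C$ cannot consist only of trajectory pieces inside $W$, since $F(z)^{\mathsf T}w$ strictly decreases along them. Starting from the chosen point, it must therefore reach either $\partial W$ or the closing segment. Before it does, it follows trajectory pieces in $W$ for a length of at least $r_0/4$. By (15), the other trajectory pieces contribute with the same sign. Hence
$$
-\oint_{\mathcal C}F^{\mathsf T}\mathrm dw\ge\frac{0.99\,\epsilon\,r_0}{8}-2.02\,\epsilon\,\delta.
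$$
Either $\mathcal C$ is a simple polygon and (16) applies, or it is one segment traversed both ways and the integral is zero. Letting $\delta\to0$ gives $\epsilon^2\le CR^2\mu$. ∎

## REFERENCES

[1] M. Kayaalp, S. Vlaski, and A. H. Sayed, "Distributed meta-learning with networked agents," in *Proc. EUSIPCO*, 2021. Extended version: "Dif-MAML: Decentralized multi-agent meta-learning," arXiv:2010.02870.

[2] C. Finn, P. Abbeel, and S. Levine, "Model-agnostic meta-learning for fast adaptation of deep networks," in *Proc. ICML*, 2017.

[3] S. Vlaski and A. H. Sayed, "Distributed learning in non-convex environments—Part I: Agreement at a linear rate," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[4] J. Chen and A. H. Sayed, "Distributed Pareto optimization via diffusion strategies," *IEEE J. Sel. Topics Signal Process.*, vol. 7, no. 2, 2013.

[5] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, vol. 26, no. 3, 2016.

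[6] J. Zeng and W. Yin, "On nonconvex decentralized gradient descent," *IEEE Trans. Signal Process.*, vol. 66, no. 11, 2018.

[7] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, no. 4, 2020.

[8] V. B. Tadić and A. Doucet, "Asymptotic bias of stochastic gradient search," *Ann. Appl. Probab.*, vol. 27, no. 6, 2017.

[9] H. Whitney, "A function not constant on a connected set of critical points," *Duke Math. J.*, vol. 1, no. 4, 1935.

[10] M. Hurley, "Chain recurrence, semiflows, and gradients," *J. Dynam. Differential Equations*, vol. 7, no. 3, 1995.

[11] R. Ríos-Zertuche, "Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions," arXiv:2007.11699, 2020.
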